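\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\Mh}{\widetilde M_h}
\newcommand{\Pol}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ul}{\underline}

\begin{document}

\title{Sharp Loss of Order for an EDG Method for Distributed\\
Optimal Control on Polyhedral Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the error estimates for the degree $k$ embedded discontinuous Galerkin (EDG) method for distributed Poisson control extend from tetrahedra to convex polyhedra. We work on the unit cube, with zero boundary data, smooth solutions, and quasi-uniform shape regular meshes. Suppose the line of each edge meets the lines of the nonadjacent sides of its faces in at most $N$ points, where $N\ge1$ and points at infinity are counted. For $k>N$, the worst-case order of the fluxes is exactly $k-N$. For $k\ge\max\{2N,N+3\}$, the worst-case order of the state, dual state, and control is exactly $k+1-N$. For $k\le N$, we give an example with tetrahedra and pyramids in which none of these variables converges to its exact value. On uniform cubic meshes, the worst-case loss is exactly one order for every $k\ge2$, and convergence fails for $k=1$.
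\end{abstract}

\section{Introduction}

Let $\Omega=(0,1)^3$, $\Gamma=\partial\Omega$, and $\gamma>0$. The problem studied in this paper is to minimize
\begin{equation}\label{cost}
J(u)=\frac12\norm{y-y_d}_{L^2(\Omega)}^2+\frac\gamma2\norm{u}_{L^2(\Omega)}^2,
\end{equation}
where the state $y$ solves $-\Delta y=f+u$ in $\Omega$ and vanishes on $\Gamma$. With the dual state $z$, the minimizer is characterized by
\begin{equation}\label{optsys}
-\Delta y=f+u,\quad -\Delta z=y_d-y,\quad z=\gamma u\quad\text{in }\Omega,
\qquad y=z=0\quad\text{on }\Gamma .
\end{equation}
The fluxes are $\bm q=-\nabla y$ and $\bm p=-\nabla z$.

Embedded discontinuous Galerkin (EDG) methods \cite{GCS} are hybrid methods whose numerical traces are continuous on the mesh skeleton. For the Poisson equation on simplices, Cockburn, Guzm\'an, Soon, and Stolarski \cite{CGSS} proved order $k+1$ for the scalar variable and order $k$ for the flux when all unknowns have degree $k$. Zhang, Zhang, and Singler \cite{ZZS} obtained these orders for \eqref{optsys}. EDG methods for other control problems are analyzed in \cite{ZZS2,CFSZ}.

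The analysis in \cite{ZZS} uses $L^2$ projections in place of the special projection of \cite{CGSS}, and does not specify the shape of the elements. This suggests that it might cover general polyhedra. It does, however, require a continuous trace interpolant with error $O(h^{k+1/2})$ on the skeleton. Such an interpolant is standard when the faces are triangles. Zhang, Xie, and Zhang \cite{ZXZ} proved optimal estimates for a related EDG method on polyhedra, but they first divide every face into triangles. To our knowledge, the order of the method with undivided polygonal faces has not been determined.

The closest earlier results come from spline theory. De Boor and DeVore \cite{dBD} showed that interelement continuity lowers the approximation order of piecewise polynomials of given total degree on a planar rectangular grid. The constraint behind our cubic example is of the same kind. Intersection points of the extended sides of a polygon are basic to the work of Wachspress \cite{W}. McDonald and Schenck \cite{MS} and DiPasquale \cite{DiP} showed that such points affect the dimension of spline spaces on polyhedral complexes and the supports of their bases.

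We show that the number of these points on a single line determines the worst-case order of the EDG method. Let $N$ bound this number; the precise definition is in Section~\ref{sec:EDG}. One can take $N=0$ for tetrahedra, $N=1$ for cubes, and $N=4$ for convex hexahedra with at most four faces at each edge. For smooth solutions, quasi-uniform shape regular meshes, and $k>N$, we prove in Section~\ref{sec:analysis} that
\[
\norm{\bm q-\bm q_h}+\norm{\bm p-\bm p_h}=O(h^{k-N}).
\]
If also $k\ge\max\{2N,N+3\}$, or if the intersection points lie outside $(-1,2)^3$, then
\[
\norm{y-y_h}+\norm{z-z_h}+\norm{u-u_h}=O(h^{k+1-N}).
\]
For each $N\ge1$ we construct one family of meshes on which all five orders are attained for every $k>N$, and on which all five errors stay away from zero for every $k\le N$. The exact solution is a product of sines. Thus no fixed degree gives convergence on all shape regular families of convex polyhedral meshes. In Section~\ref{sec:cubes} we show that uniform cubic meshes already attain the worst case for $N=1$. None of this affects the simplicial results of \cite{CGSS,ZZS}.

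\section{EDG scheme for the optimal control problem}\label{sec:EDG}

\subsection{Notation}

We write $\norm{\cdot}$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\norm{\cdot}_j$ for the norm of $H^j(\Omega)$. A set as a subscript indicates the $L^2$ norm or inner product on that set. The symbols $\langle\cdot,\cdot\rangle_{\partial\Th}$ and $\norm{\cdot}_{\partial\Th}$ refer to integration over all element boundaries. Derivatives of piecewise polynomials are taken piecewise, and $\Pol^k$ denotes the polynomials of total degree at most $k$.

A mesh $\Th$ is a face-to-face partition of $\Omega$ into convex polyhedra, with largest diameter $h\le1$. A family of meshes is \emph{regular} if, for some $c_0>0$, every element contains a ball of radius $c_0h$, every edge has length at least $c_0h$, and every interior angle of every face lies in $[c_0,\pi-c_0]$. The usual trace, inverse, and $L^2$ projection estimates then hold, and the number of faces of an element is bounded.

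We complete each line by its point at infinity, so that two distinct coplanar lines always meet. An \emph{exterior point} of an edge $e$ is a point where the line of $e$ meets the line of an edge $e'$, where $e$ and $e'$ are disjoint sides of a common face. By convexity, such a point is not on $e$. The \emph{index} of a mesh is the largest number of distinct exterior points of any one edge.

Fix $k\ge1$. Let $W_h$ be the space of functions that are in $\Pol^k$ on each element, let $\bm V_h=[W_h]^3$, and let $\Pi$ be the $L^2$ projection onto either space. The trace space $\Mh$ consists of the continuous functions on the skeleton that are in $\Pol^k$ on each face and vanish on the boundary faces.

The definition in \cite{ZZS} can also be read as requiring continuity only inside $\Omega$, which gives a larger space. Our theorems hold for both readings: the upper bounds use traces from the smaller space, and the lower bounds use continuity only inside $\Omega$.

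We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $h$, and $A\simeq B$ if $A\lesssim B\lesssim A$. The constant may depend on the fixed parameters and on the fixed smooth functions under discussion. It does not depend on a function whose norm is displayed in the bound.

\subsection{The EDG Formulation}

Let $\tau=\sigma h^{-1}$ with $\sigma>0$ fixed. The method of \cite{ZZS} has $\sigma=1$. For a source $\psi\in L^2(\Omega)$, the EDG approximation of the Poisson problem is the triple $(\bm Q,U,\lambda)\in\bm V_h\times W_h\times\Mh$ that satisfies the local equations
\begin{subequations}\label{local}
\begin{align}
(\bm Q,\bm r)_K-(U,\nabla\cdot\bm r)_K+\langle\lambda,\bm r\cdot\bm n\rangle_{\partial K}&=0
&&\forall\bm r\in[\Pol^k]^3,\label{local_a}\\
(\nabla\cdot\bm Q,w)_K+\tau\langle U-\lambda,w\rangle_{\partial K}&=(\psi,w)_K
&&\forall w\in\Pol^k\label{local_b}
\end{align}
\end{subequations}
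on every element $K$, together with
\[
\langle\bm Q\cdot\bm n+\tau(U-\lambda),\mu\rangle_{\partial\Th}=0\qquad\forall\mu\in\Mh .
\]
Write $S_h\psi=U$ and $\bm Q_h\psi=\bm Q$. The EDG scheme for \eqref{optsys} is
\begin{equation}\label{scheme}
y_h=S_h(f+u_h),\qquad z_h=S_h(y_d-y_h),\qquad z_h=\gamma u_h,
\end{equation}
with fluxes $\bm q_h=\bm Q_h(f+u_h)$ and $\bm p_h=\bm Q_h(y_d-y_h)$.

\section{Error Analysis}\label{sec:analysis}

Put $\Omega^*=(-1,2)^3$. Our first main result is an upper bound.

\begin{theorem}\label{thm:upper}
Let $y,z\in C^\infty(\overline\Omega)$, let the meshes be regular with index at most $N$, and let $k>N$. Then
\[
\norm{\bm q-\bm q_h}+\norm{\bm p-\bm p_h}+\norm{y-y_h}+\norm{z-z_h}+\norm{u-u_h}\lesssim h^{k-N}.
\]
Suppose in addition that at least one of the following holds:
\begin{itemize}
\item[\rm(A)] $k\ge\max\{2N,N+3\}$;
\item[\rm(B)] no exterior point lies in $\Omega^*$.
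\end{itemize}
Then $\norm{y-y_h}+\norm{z-z_h}+\norm{u-u_h}\lesssim h^{k+1-N}$.
\end{theorem}

For the lower bounds we use the data
\begin{equation}\label{data}
f=(3\pi^2-\gamma^{-1})\varphi_*,\qquad y_d=(1+3\pi^2)\varphi_*,\qquad
\varphi_*=\sin(\pi x_1)\sin(\pi x_2)\sin(\pi x_3),
\end{equation}
for which $y=z=\varphi_*$.

\begin{theorem}\label{thm:lower}
For each $N\ge1$ there is a regular sequence of meshes of tetrahedra and pyramids, with $h\to0$, that have index $N$, satisfy {\rm(B)}, and have the following property. Let $k\ge1$ and $\gamma,\sigma>0$ be arbitrary, and take the data \eqref{data}. Then for all sufficiently small $h$:
\begin{itemize}
\item[\rm(i)] if $k>N$, then
\begin{gather*}
\norm{\bm q-\bm q_h}\simeq\norm{\bm p-\bm p_h}\simeq h^{k-N},\\
\norm{y-y_h}\simeq\norm{z-z_h}\simeq\norm{u-u_h}\simeq h^{k+1-N};
\end{gather*}
\item[\rm(ii)] if $k\le N$, then each of these five errors is bounded below by a positive constant.
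\end{itemize}
\end{theorem}

The regularity constant $c_0$ of these meshes depends on $N$.

\subsection{Preliminary material}

We first put the standard energy and duality arguments in a form that assumes no approximation property of $\Mh$. For $\ul v=(v,\widehat v)\in X_h:=W_h\times\Mh$, define $G\ul v\in\bm V_h$ by
\[
(G\ul v,\bm r)=(\nabla v,\bm r)-\langle v-\widehat v,\bm r\cdot\bm n\rangle_{\partial\Th}
\qquad\forall\bm r\in\bm V_h,
\]
and set
\[
a(\ul v,\ul w)=(G\ul v,G\ul w)+\tau\langle v-\widehat v,w-\widehat w\rangle_{\partial\Th},
\qquad |\ul v|_s=\tau^{1/2}\norm{v-\widehat v}_{\partial\Th}.
\]
The discrete trace inequality gives
\begin{equation}\label{Ggrad}
\norm{G\ul v-\nabla v}\lesssim|\ul v|_s .
\end{equation}
With $\ul U=(U,\lambda)$, the EDG equations for the Poisson problem say that $\bm Q=-G\ul U$ and $a(\ul U,\ul w)=(\psi,w)$ for all $\ul w\in X_h$.

Let $\Psi\in H^2(\Omega)\cap H^1_0(\Omega)$. Since $\Omega$ is convex, $\norm{\Psi}_2\lesssim\norm{\Delta\Psi}$. Integration by parts gives
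\begin{equation}\label{consistency}
(\nabla\Psi,G\ul w)=(-\Delta\Psi,w)+R(\Psi,\ul w),\qquad
R(\Psi,\ul w):=\langle(\nabla\Psi-\Pi\nabla\Psi)\cdot\bm n,w-\widehat w\rangle_{\partial\Th},
\end{equation}
and the projection estimates give
\begin{equation}\label{Rbound}
|R(\Psi,\ul w)|\lesssim h^j\norm{\Psi}_{j+1}|\ul w|_s,\qquad 1\le j\le k+1 .
\end{equation}

\begin{lemma}\label{lem:stab}
Let $\kappa=(3\pi^2)^{-1/2}$. For $\varphi\in H^1_0(\Omega)$ and $\ul v\in X_h$,
\begin{equation}\label{poincare}
\norm{\varphi-v}\le\kappa\norm{\nabla\varphi-G\ul v}+Ch|\ul v|_s ,
\end{equation}
with $C$ independent of $\varphi$ and $\ul v$. The discrete Poisson problem is uniquely solvable, and $a(\ul U,\ul U)\lesssim\norm\psi^2$. The operator $S_h$ is self-adjoint and nonnegative on $L^2(\Omega)$, with $\norm{S_h}\le(\kappa+Ch)^2$. The scheme \eqref{scheme} is uniquely solvable.
\end{lemma}

\begin{proof}
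Let $\Psi\in H^1_0(\Omega)$ solve $-\Delta\Psi=\varphi-v$. Then $\norm{\nabla\Psi}\le\kappa\norm{\varphi-v}$, and \eqref{consistency} gives
\[
\norm{\varphi-v}^2=(\nabla\Psi,\nabla\varphi-G\ul v)+R(\Psi,\ul v).
\]
Together with \eqref{Rbound}, this proves \eqref{poincare}. Taking $\varphi=0$ gives $\norm v^2\le(\kappa+Ch)^2a(\ul v,\ul v)$. Hence the symmetric form $a$ is positive definite, and the claims about $\ul U$ and $S_h$ follow. Finally, \eqref{scheme} reduces to $(I+\gamma^{-1}S_h^2)z_h=S_h(y_d-S_hf)$.
\end{proof}

For $\varphi\in H^2(\Omega)\cap H^1_0(\Omega)$, let $\ul\varphi^h=(\varphi^h,\widehat\varphi^h)$ be the discrete Poisson solution with source $-\Delta\varphi$. Define
\begin{align*}
\varepsilon_h(\varphi)&=\varphi-\varphi^h,&
\bm\delta_h(\varphi)&=\nabla\varphi-G\ul\varphi^h,\\
E_h(\varphi)&=\big(\norm{\bm\delta_h(\varphi)}^2+|\ul\varphi^h|_s^2\big)^{1/2},&
d_h(\varphi)&=\min_{\mu\in\Mh}h^{-1/2}\norm{\varphi-\mu}_{\partial\Th}.
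\end{align*}
Let $\alpha_h$ be the supremum of $E_h(\Psi)/\norm{\Delta\Psi}$ over nonzero $\Psi\in H^2(\Omega)\cap H^1_0(\Omega)$. Lemma~\ref{lem:stab} gives $\alpha_h\lesssim1$.

\begin{lemma}\label{lem:poisson}
For $1\le j\le k$ and $\varphi\in H^{j+1}(\Omega)\cap H^1_0(\Omega)$,
\begin{equation}\label{strang}
E_h(\varphi)\lesssim d_h(\varphi)+h^j\norm\varphi_{j+1}.
\end{equation}
For fixed $\varphi\in C^\infty(\overline\Omega)$ vanishing on $\Gamma$,
\begin{align}
\norm{\varepsilon_h(\varphi)}&\lesssim(\alpha_h+h)E_h(\varphi)+h^{k+1},\label{duality}\\
E_h(\varphi)^2&\lesssim\norm{\varepsilon_h(\varphi)}+h.\label{reverse}
\end{align}
\end{lemma}

\begin{proof}
Extend $a$ to $H^1_0(\Omega)\oplus X_h$ by assigning to a function in $H^1_0(\Omega)$ its ordinary gradient and zero jumps. Then $E_h(\varphi)$ is the $a$-seminorm of $\varphi-\ul\varphi^h$, and \eqref{consistency} gives $a(\varphi-\ul\varphi^h,\ul w)=R(\varphi,\ul w)$. Taking $\ul w=\ul v-\ul\varphi^h$ and using \eqref{Rbound}, we get
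\[
E_h(\varphi)\lesssim\norm{\nabla\varphi-G\ul v}+|\ul v|_s+h^j\norm\varphi_{j+1}
\qquad\forall\ul v\in X_h.
\]
The choice $\ul v=(\Pi\varphi,\mu)$ and \eqref{Ggrad} give \eqref{strang}.

For $\Psi\in H^2(\Omega)\cap H^1_0(\Omega)$, two applications of \eqref{consistency} give
\[
(-\Delta\Psi,\varepsilon_h(\varphi))
=a(\varphi-\ul\varphi^h,\Psi-\ul\Psi^h)+R(\Psi,\ul\varphi^h)+R(\varphi,\ul\Psi^h).
\]
Choose $-\Delta\Psi=\varepsilon_h(\varphi)$ to obtain \eqref{duality}, and $\Psi=\varphi$ to obtain \eqref{reverse}.
\end{proof}

The next lemma explains the role of the exterior points. Its algebraic part is classical. Polynomials of degree at most $k$ on two parallel lines are said to \emph{agree at infinity} if their $k$th derivatives in the common direction are equal.

\begin{lemma}\label{lem:face}
Let the sides of a face $F$ lie on the lines $\ell_1,\dots,\ell_m$, and let $\lambda_i\in\Pol^k(\ell_i)$. There is a polynomial $P\in\Pol^k$ on the plane of $F$ with $P|_{\ell_i}=\lambda_i$ for all $i$ if and only if $\lambda_i$ and $\lambda_j$ agree at $\ell_i\cap\ell_j$ for all $i\ne j$. In that case $P$ can be chosen so that $\norm P_{L^\infty(F)}\lesssim\norm P_{L^\infty(\partial F)}$.
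\end{lemma}

\begin{proof}
Necessity is clear. Since $F$ is convex, no three of the lines meet in a point of the projective plane. Regard the polynomials as homogeneous forms of degree $k$. We prove sufficiency for any such system of lines, and all degrees, by induction on $m$. The cases $m=1$ and $k=0$ are trivial.

Extend $\lambda_1$ to a form $P_1$, and let $b_1$ be a linear form defining $\ell_1$. For $i>1$, the form $\lambda_i-P_1$ on $\ell_i$ vanishes at $\ell_i\cap\ell_1$. It therefore equals $b_1\lambda_i'$, with $\lambda_i'$ of degree $k-1$. The $\lambda_i'$ agree at the points $\ell_i\cap\ell_j$, $i,j>1$, because $b_1$ does not vanish there. They have a common extension $P'$, and we take $P=P_1+b_1P'$.

After scaling by $h^{-1}$ and a rigid motion, $F$ belongs to a compact family of convex polygons with $m\le2\pi/c_0$ sides. Parametrize the sides by $[0,1]$. For fixed $m$, the restriction map $\Pol^k(F)\to[\Pol^k(0,1)]^m$ depends continuously on $F$. Its kernel consists of the multiples of the product of the $m$ line equations, so its rank is constant. Its smallest nonzero singular value is therefore bounded below, which proves the estimate.
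\end{proof}

\subsection{Proof of Main Results}

The proof has seven steps. Steps 1--3 prove Theorem~\ref{thm:upper} by interpolating each edge polynomial at the exterior points of its edge. Steps 4--7 prove Theorem~\ref{thm:lower} by building meshes in which long chains of edges share an exterior point.

\subsubsection{Step 1: The error equations for the optimality system.}

\begin{lemma}\label{lem:control}
Let $B_h=(I+\gamma^{-1}S_h^2)^{-1}$. Then $u-u_h=\gamma^{-1}(z-z_h)$ and
\begin{align*}
y-y_h&=B_h\big(\varepsilon_h(y)+\gamma^{-1}S_h\varepsilon_h(z)\big),&
\bm q-\bm q_h&=-\bm\delta_h(y)+\bm Q_h(u-u_h),\\
z-z_h&=B_h\big(\varepsilon_h(z)-S_h\varepsilon_h(y)\big),&
\bm p-\bm p_h&=-\bm\delta_h(z)-\bm Q_h(y-y_h).
\end{align*}
The operators $S_h$, $\bm Q_h$, $B_h$, and $B_h^{-1}$ are uniformly bounded in $L^2$.
\end{lemma}

\begin{proof}
Write $f+u_h=-\Delta y-(u-u_h)$ and $y_d-y_h=-\Delta z+(y-y_h)$. Applying $\bm Q_h$ gives the flux identities. Applying $S_h$ gives
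\[
y-y_h=\varepsilon_h(y)+\gamma^{-1}S_h(z-z_h),\qquad
z-z_h=\varepsilon_h(z)-S_h(y-y_h),
\]
and we solve this system. The bounds follow from Lemma~\ref{lem:stab}.
\end{proof}

\subsubsection{Step 2: Trace approximation of smooth functions.}

In Steps 2 and 3 the index is at most $N$, and $k>N$. Let $\mathcal Z$ be the set of functions in $C_c^\infty(\Omega^*)$, extended by zero, that vanish on the six planes $x_i=0$ and $x_i=1$.

Let $e$ be an edge with $\nu$ exterior points, and put $\rho=k-\nu\ge k-N\ge1$. Parametrize its line by arclength $t$, and divide $e$ by equally spaced nodes $0=t_0<\dots<t_\rho=|e|$. For $\phi\in\mathcal Z$, let $I_e\phi\in\Pol^k$ interpolate $\phi$ at these nodes and at the finite exterior points. If $\infty$ is an exterior point, we require $I_e\phi\in\Pol^{k-1}$.

These polynomials satisfy the conditions of Lemma~\ref{lem:face} on every face. They vanish on boundary edges, because $\phi$ vanishes on the whole line of such an edge. Define $\mu=0$ on boundary faces. On an interior face $F$, choose a best approximation $Z\in\Pol^k$ to $\phi$ in $L^\infty(F)$, extend the data $I_e\phi-Z$ by Lemma~\ref{lem:face}, and add $Z$. This gives $\mu\in\Mh$ with
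\begin{equation}\label{facebound}
\norm{\phi-\mu}_{L^\infty(F)}\lesssim
\min_{Z\in\Pol^k}\norm{\phi-Z}_{L^\infty(F)}
+\max_{e\subset F}\norm{\phi-I_e\phi}_{L^\infty(e)}.
\end{equation}

The exterior points may be far away or arbitrarily close to each other, so we need an edge estimate that is independent of their positions. Let $L\phi\in\Pol^\rho$ interpolate $\phi$ at $t_0,\dots,t_\rho$, and set
\[
b(t)=\prod_{i=0}^\rho(t-t_i),\qquad
g(t)=\frac{\phi(t)-L\phi(t)}{b(t)}=\phi[t_0,\dots,t_\rho,t].
\]

\begin{lemma}\label{lem:edge}
For $x\in e$, with a constant depending only on $k$,
\begin{equation}\label{edgebound}
|(\phi-I_e\phi)(x)|\le Ch^{\rho+1}\sup_{t\in\R}\sum_{j=0}^{\max\{\nu-1,0\}}|t-x|^j|g^{(j)}(t)|.
\end{equation}
\end{lemma}

\begin{proof}
The case $\nu=0$ is immediate. Otherwise $I_e\phi=L\phi+bP$, where $P\in\Pol^{\nu-1}$ interpolates $g$ at the finite exterior points and has no term $t^{\nu-1}$ if $\infty$ is exterior. Since $\phi-I_e\phi=b(g-P)$, it suffices to bound $P(x)$. Define
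\[
\widetilde g(s)=s^{\nu-1}g(x+1/s),\qquad \widetilde P(s)=s^{\nu-1}P(x+1/s).
\]
For large $|t|$, $g=-L\phi/b$ is a rational function of size $O(1/|t|)$. Hence $\widetilde g$ is smooth on $\R$, with $\widetilde g(0)=0$.

The polynomial $\widetilde P\in\Pol^{\nu-1}$ interpolates $\widetilde g$ at the $\nu$ points $1/(p-x)$, where $p$ runs over the exterior points. Its coefficient of $s^{\nu-1}$ is $P(x)$. By the mean value theorem for divided differences, $P(x)=\widetilde g^{(\nu-1)}(s)/(\nu-1)!$ for some $s\in\R$. For $s\ne0$ and $t=x+1/s$, this derivative is a linear combination of $(t-x)^jg^{(j)}(t)$, $j<\nu$, with coefficients depending only on $\nu$. The bound for $s=0$ follows by continuity.
\end{proof}

\begin{lemma}\label{lem:smooth}
If $\varphi\in C^\infty(\overline\Omega)$ vanishes on $\Gamma$, then $d_h(\varphi)\lesssim h^{k-N}$.
\end{lemma}

\begin{proof}
Write $\varphi=w\prod_ix_i(1-x_i)$ with $w\in C^\infty(\overline\Omega)$. Extending $w$ gives an extension $\phi\in\mathcal Z$ of $\varphi$. We claim that the supremum in \eqref{edgebound} is bounded uniformly in $e$.

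For $|t|\le6$, this holds because $g^{(j)}/j!$ is a divided difference of $\phi$ of order $\rho+1+j\le k+1$. For $|t|\ge6$ we have $g=-L\phi/b$, and the coefficients of $L\phi$ are bounded by Newton's formula. Thus $|t|^j|g^{(j)}(t)|\lesssim1$ there too.

Now \eqref{facebound} gives $|\phi-\mu|\lesssim h^{k+1-N}$ on the skeleton, whose area is $O(h^{-1})$.
\end{proof}

\subsubsection{Step 3: Trace approximation for the duality argument.}

\begin{lemma}\label{lem:rough}
Under {\rm(A)} or {\rm(B)}, $d_h(\Psi)\lesssim h\norm\Psi_2$ for all $\Psi\in H^2(\Omega)\cap H^1_0(\Omega)$.
\end{lemma}

\begin{proof}
Extend $\Psi$ by odd reflections, convolve with a radial mollifier of radius $h$, and multiply by a fixed function in $C_c^\infty(\Omega^*)$ that equals one on $\overline\Omega$. The result is a function $\phi\in\mathcal Z$ with
\[
\norm{\Psi-\phi}+h\norm{\Psi-\phi}_1\lesssim h^2\norm\Psi_2,\qquad
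\norm\phi_{H^j(\R^3)}\lesssim h^{-(j-2)_+}\norm\Psi_2\quad(0\le j\le k+3).
\]
By the trace inequality, it suffices to estimate $d_h(\phi)$. We use a maximal function of Peetre type \cite{Pe}:
\[
\mathcal A(x)=\sum_{|\beta|\le k+1}h^{(|\beta|-2)_+}|\partial^\beta\phi(x)|,\qquad
\mathcal A^*(x)=\sup_{x'\in\R^3}\frac{\mathcal A(x')}{(1+|x-x'|/h)^2}.
\]
Divide $\R^3$ into cubes $Y$ of side $h$. The scaled embedding $H^2(Y)\subset L^\infty(Y)$ gives $\sum_Yh^3\sup_Y\mathcal A^2\lesssim\norm\Psi_2^2$. Since $(1+|x|)^{-4}$ is integrable on $\R^3$, it follows that $\norm{\mathcal A^*}\lesssim\norm\Psi_2$. Also, the values of $\mathcal A^*$ at points a distance $O(h)$ apart are comparable. We claim that
\begin{equation}\label{edgerough}
|(\phi-I_e\phi)(x)|\lesssim h^2\mathcal A^*(x),\qquad x\in e,
\end{equation}
with a constant independent of $\phi$.

Assume (A), so that $\rho\ge\max\{\nu,3\}$. We estimate the terms in \eqref{edgebound}. For $|t|\le2h$, the divided difference formula gives
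\[
h^{\rho+1+j}|g^{(j)}(t)|\lesssim h^{\rho+1+j}\max_{[-2h,2h]}|\phi^{(\rho+1+j)}|\lesssim h^2\mathcal A^*(x).
\]
For $r:=|t|/h\ge2$, let $\phi_0$ be the restriction of $\phi$ to the line minus its affine Taylor polynomial at $0$. Then $g=(\phi_0-L\phi_0)/b$. For $i\le k$, Taylor's formula and the definition of $\mathcal A^*$ give
\[
|t|^i|\phi_0^{(i)}(t)|\lesssim h^2r^{\max\{i,2\}+2}\mathcal A^*(x),\qquad
|t|^i|(L\phi_0)^{(i)}(t)|\lesssim h^2r^\rho\mathcal A^*(x).
\]
Moreover $|t|^i|(1/b)^{(i)}(t)|\lesssim|t|^{-\rho-1}$. By the product rule, each term in \eqref{edgebound} is at most
\[
Ch^2\mathcal A^*(x)\,r^{-\rho-1}\big(r^{\max\{\nu+1,4\}}+r^\rho\big)\lesssim h^2\mathcal A^*(x).
\]

Assume (B). Then $\phi$ vanishes at every finite exterior point $p$, so $I_e\phi=\omega_eL(\phi/\omega_e)$ with $\omega_e(t)=\prod_p(1-t/p)$. Each $p$ has distance at least one from $e$. Thus $\omega_e$, $1/\omega_e$, and their derivatives are uniformly bounded on $e$. The interpolation error is at most $Ch^{\rho+1}\norm\phi_{C^{\rho+1}(e)}$, which again gives \eqref{edgerough}.

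Finally, use \eqref{edgerough} and an affine Taylor polynomial in \eqref{facebound}. For every element $K$,
\[
h^{-1}\norm{\phi-\mu}_{\partial K}^2\lesssim h^5\inf_K(\mathcal A^*)^2\lesssim h^2\norm{\mathcal A^*}_K^2 .
\]
Summing over $K$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:smooth} and \eqref{strang} give $E_h(y)+E_h(z)\lesssim h^{k-N}$. We always have $\alpha_h\lesssim1$. Under (A) or (B), Lemma~\ref{lem:rough} and \eqref{strang} give $\alpha_h\lesssim h$. Now apply \eqref{duality} and Lemma~\ref{lem:control}.
\end{proof}

\subsubsection{Step 4: Construction of the meshes.}

Fix $N\ge1$. In this step, constants depend only on $N$. For a large integer $n$, put
\[
\eta=\frac1n,\qquad D=\Big(\frac14,\frac34\Big)^3,\qquad
\Lambda=D\cap\eta(\Z\times\Z\times2\Z),\qquad w_j=(1,0,2j)\quad(1\le j\le N).
\]
We will attach an edge to each $\xi\in\Lambda$, and connect it to the edge at $\xi+\eta w_j$ by two quadrilateral faces. We first build a mesh in which these edges are vertical, and then tilt them. The coordinate unit vectors are $\bm e_1,\bm e_2,\bm e_3$.

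\paragraph{The reference mesh.}
We work in $[0,n]^3$ and scale by $\eta$ at the end. In each unit square of $[0,n]^2$, let $A$ and $B$ be the lower left and lower right corners, and set
\[
C_i=A+\Big(\frac12,\frac i{4N}\Big),\qquad 0\le i\le4N.
\]
Divide the square into the triangles $AC_iC_{i+1}$ and $BC_iC_{i+1}$, $0\le i<4N$, and the two remaining corner triangles. This is a conforming triangulation of $[0,n]^2$.

Give each vertex $V$ of a triangle $S$ an integer offset $o_S(V)$. On the triangles $BC_iC_{i+1}$, the offset of $B$ is $0$ and the offset of $C_{i'}$ is $-\min\{i',4N-i'\}$. All offsets on the other triangles are $0$. Cut the column $S\times[0,n]$ along the triangles with vertices
\[
\big(V,[\,l+o_S(V)\,]\big),\qquad V\text{ a vertex of }S,
\]
one for each $l\in\Z$, where $[s]=\min\{n,\max\{0,s\}\}$. The region between two consecutive distinct cuts is a convex polyhedron, which we call a block.

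Two adjacent columns induce the same segments on their common vertical wall, except on the walls over $C_iC_{i+1}$. There, one column induces the horizontal segments at integer heights, and the other induces one diagonal of each resulting rectangle. Thus all walls are divided into triangles and parallelograms, and these pieces meet each other and the cuts edge to edge.

Suppose $\xi=\eta(A,l)$ and $\xi+\eta w_j$ both belong to $\Lambda$. Consider the vertical segments
\[
\{A\}\times[l,l+1],\qquad \{C_{2j}\}\times[l,l+1],\qquad \{B\}\times[l+2j,l+2j+1].
\]
The first two are sides of one wall parallelogram, and the last two are sides of another. We call this pair of parallelograms the \emph{link} $(\xi,j)$, and their common side its \emph{middle edge}.

Keep the parallelograms of all links, and split every other parallelogram along a diagonal. Over $AC_1$, use the diagonal from $(A,l+1)$ to $(C_1,l)$. Join each boundary piece of each block to the barycenter of that block. The result is a face-to-face mesh of tetrahedra and pyramids. Up to translation, its elements belong to a finite list independent of $n$.

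For $\xi=\eta(A,l)\in\Lambda$, consider the tetrahedron with vertices $(A,l)$, $(A,l+1)$, $(C_1,l)$, and the barycenter of the block $AC_0C_1\times[l,l+1]$. After scaling, it equals $\xi+\eta T_0$ for a fixed tetrahedron $T_0$ having $[0,\bm e_3]$ as an edge. Since $l$ is even, these tetrahedra and the middle edges are pairwise disjoint.

\paragraph{Moving the vertices.}
Let $\epsilon>0$ be small, and fix $\zeta\in C_c^\infty(\Omega)$ equal to one near $\overline D$. Define
\[
\Phi(x)=x+\epsilon\zeta(x)x_3^2\bm e_1,\qquad
H(s)x=x+\epsilon sx_3\bm e_1,\qquad
\eta_\xi=(1+\epsilon\xi_2)\eta,
\]
and
\[
\ell_\xi(t)=(\xi_1+\epsilon\xi_3t,\ \xi_2,\ t),\qquad \theta_j=-\frac1{2j\epsilon}.
\]
Since $\ell_{\xi+\eta w_j}(t)-\ell_\xi(t)=\eta(1+2j\epsilon t)\bm e_1$, we have
\begin{equation}\label{concurrent}
\ell_\xi(\theta_j)=\ell_{\xi+\eta w_j}(\theta_j).
\end{equation}
Move each vertex $v$ of the scaled reference mesh to $\Phi(v)$, with two exceptions.
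\begin{enumerate}
\item For $\xi\in\Lambda$, move the vertices $v$ of $\xi+\eta T_0$ to $\Phi(\xi)+(1+\epsilon\xi_2)H(\xi_3)(v-\xi)$. The new tetrahedron is
\begin{equation}\label{Txi}
T_\xi=\Phi(\xi)+\eta_\xi H(\xi_3)T_0,
\end{equation}
and its formerly vertical edge is $e_\xi=\ell_\xi([\xi_3,\xi_3+\eta_\xi])$.
\item For the link $(\xi,j)$, let $x$ be the image under $\Phi$ of the lower end of the middle edge. Move the upper end to $x+\bm d(x)$, where
\[
\bm d(x)=\eta_\xi\,\frac{x-\ell_\xi(\theta_j)}{x_3-\theta_j}.
\]
\end{enumerate}

\begin{lemma}\label{lem:mesh}
For a sufficiently small $\epsilon=\epsilon(N)$ and all large $n$, this construction gives a regular family of meshes of $\Omega$ with $h\simeq\eta$. They have index $N$ and satisfy {\rm(B)}.
\end{lemma}

\begin{proof}
By \eqref{concurrent} and $\eta_{\xi+\eta w_j}=\eta_\xi$, each of the three formerly vertical edges of the link $(\xi,j)$ has the form $[x,x+\bm d(x)]$. Their lines pass through $\ell_\xi(\theta_j)$, so both quadrilaterals of the link are planar. The first two coordinates of $\ell_\xi(\theta_j)$ are bounded independently of $\epsilon$. Therefore
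\begin{equation}\label{dbound}
|\bm d-\eta\bm e_3|+|\nabla\bm d|\le C\epsilon\eta\quad\text{on }\Omega.
\end{equation}

Every vertex $v$ thus moves to within $C\epsilon\eta$ of $\Phi(v)$, and boundary vertices stay fixed. Split the pyramids temporarily into tetrahedra and interpolate the displacement linearly. It vanishes on $\Gamma$ and has Lipschitz constant at most $C\epsilon$. For small $\epsilon$ it defines a homeomorphism of $\overline\Omega$. The new elements are small perturbations of the finitely many reference shapes, with planar faces. They are therefore convex and form a regular family.

Only sides of the link quadrilaterals have exterior points. Those of $e_\xi$ are among $\ell_\xi(\theta_1),\dots,\ell_\xi(\theta_N)$, and all $N$ occur when $\xi$ is away from $\partial D$. A middle edge has one exterior point, again of this form. These points lie outside $\Omega^*$ for small $\epsilon$.

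Each remaining side belongs to just one quadrilateral, so it has one exterior point. Such sides come in pairs $[x,x']$ and $[x+\bm d(x),x'+\bm d(x')]$. Put $\bm v=x'-x$ and $\bm v'=\bm v+\bm d(x')-\bm d(x)$. If their lines meet at a finite point $x+s\bm v=x+\bm d(x)+s'\bm v'$, then
\[
|\bm d(x)\times\bm v|=|s'|\,|(\bm d(x')-\bm d(x))\times\bm v|.
\]
The left side is at least $c\eta^2$, and by \eqref{dbound} the right side is at most $C|s'|\epsilon\eta^3$. Hence $|s'\bm v'|\ge c/\epsilon$, and this point also lies outside $\Omega^*$ for small $\epsilon$.
\end{proof}

We fix this $\epsilon$ and use these meshes in Steps 5--7.

\subsubsection{Step 5: An obstruction to approximation by continuous traces.}

Put $m=\max\{k+1-N,1\}$, so that $1\le m\le k$. For $\mu\in\Mh$ and $\xi\in\Lambda$, let $P_\xi\in\Pol^k(\R)$ be the polynomial with $P_\xi(t)=\mu(\ell_\xi(t))$ whenever $\ell_\xi(t)\in e_\xi$. For a ball $\mathcal O\subset D$, define
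\[
\mathcal E_i(\mu,\mathcal O)=\Big(\sum_{\xi\in\Lambda\cap\mathcal O}\eta^3\,
\big|(P_\xi-\varphi_*\circ\ell_\xi)^{(i)}(\xi_3)\big|^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:obstruction}
Fix a ball $\mathcal O\subset D$. There is no subsequence of the meshes, with traces $\mu\in\Mh$, along which $\mathcal E_i(\mu,\mathcal O)\to0$ for all $0\le i\le m$.
\end{lemma}

\begin{proof}
We derive a difference equation satisfied by every trace, and show that $\varphi_*$ violates its limit. Applying Lemma~\ref{lem:face} to the two faces of a link gives
\begin{equation}\label{chain}
P_\xi(\theta_j)=P_{\xi+\eta w_j}(\theta_j).
\end{equation}
Let $\omega(t)=\prod_{j=1}^N(t-\theta_j)$, and define the differential operator
\[
\mathcal RP=\omega^{m+1}\Big(\frac P\omega\Big)^{(m)}=\sum_{i=0}^mc_iP^{(i)}.
\]
The $c_i$ are polynomials of degree at most $mN$, and $c_m=\omega^m$. If $P\in\Pol^k$, the polynomial part of $P/\omega$ has degree less than $m$. Partial fractions then give
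\[
\mathcal RP(t)=\sum_{j=1}^NP(\theta_j)\,\omega_j(t),\qquad
\omega_j(t)=\frac{(-1)^mm!}{\omega'(\theta_j)}\Big(\frac{\omega(t)}{t-\theta_j}\Big)^{m+1}.
\]
Each $\omega_j$ is a polynomial of degree less than $M:=(m+1)N$.

Set $F_\eta(\xi)=(\mathcal RP_\xi)(\xi_3)$. By \eqref{chain}, its $j$th summand is a polynomial of degree less than $M$ along every lattice line with direction $w_j$. Let $\partial_{j,\eta}v(\xi)=\eta^{-1}(v(\xi+\eta w_j)-v(\xi))$. These operators commute, so
\begin{equation}\label{diffeq}
\partial_{1,\eta}^M\cdots\partial_{N,\eta}^MF_\eta=0
\end{equation}
wherever the stencil lies in $\Lambda$.

Now put $F(\xi)=(\mathcal R(\varphi_*\circ\ell_\xi))(\xi_3)$. If all the $\mathcal E_i$ tend to zero, then $\sum_{\Lambda\cap\mathcal O}\eta^3|F_\eta-F|^2\to0$. Multiply \eqref{diffeq} by $\eta^3\chi$ with $\chi\in C_c^\infty(\mathcal O)$, sum by parts, and pass to the limit. We obtain
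\begin{equation}\label{limiteq}
\prod_{j=1}^N(\partial_1+2j\partial_3)^MF=0\quad\text{in }\mathcal O.
\end{equation}
Since $F$ is analytic, this holds on all of $\R^3$.

On the other hand, expanding two of the sines in exponentials gives
\[
F(\xi)=\sin(\pi\xi_2)\sum_{\alpha,\beta=\pm1}p_{\alpha\beta}(\xi_3)
\exp\big(\mathrm i\pi(\alpha\xi_1+\alpha\epsilon\xi_3^2+\beta\xi_3)\big),
\]
where
\[
p_{\alpha\beta}(s)=-\frac{\alpha\beta}4\sum_{l=0}^mc_l(s)\big(\mathrm i\pi(\alpha\epsilon s+\beta)\big)^l .
\]
The term $l=m$ has strictly the highest degree, so $p_{\alpha\beta}\ne0$. Applying $\partial_1+2j\partial_3$ preserves the form of $F$ and raises the degree of each polynomial by exactly one, because $j\epsilon\ne0$. The four exponentials are linearly independent over the polynomials in $\xi_3$. This contradicts \eqref{limiteq}.
\end{proof}

\subsubsection{Step 6: Lower bounds for the Poisson problem.}

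It remains to show that the trace error is visible in the scalar variable and, separately, in the flux. We use the tetrahedra $T_\xi$ for this.

\begin{lemma}\label{lem:tet}
Let $K$ be a tetrahedron and $\tau>0$. Suppose $(\bm Q,U,\lambda)$ has degree $k$ and satisfies \eqref{local} with $\psi=0$, where $\lambda$ is continuous on $\partial K$. If $\bm Q=0$, then $U$ and $\lambda$ equal the same constant. If $U=0$ and $\tau$ lies outside a finite set depending only on $K$ and $k$, then $\lambda=0$.
\end{lemma}

\begin{proof}
On a tetrahedron, Lagrange interpolation gives a linear extension $\lambda\mapsto\widetilde\lambda\in\Pol^k(K)$ of continuous traces. If $\bm Q=0$, take $w=U-\widetilde\lambda$ in \eqref{local_b} to get $U=\lambda$ on $\partial K$. Then \eqref{local_a} gives $\nabla U=0$.

If $U=0$, then \eqref{local_a} defines $\bm Q=\bm Q(\lambda)$ linearly and independently of $\tau$. By \eqref{local_b}, $(\nabla\cdot\bm Q(\lambda),\widetilde\mu)_K=\tau\langle\lambda,\mu\rangle_{\partial K}$ for all continuous traces $\mu$ of degree $k$. So either $\lambda=0$, or $\tau$ is an eigenvalue of a fixed matrix.
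\end{proof}

The factor $1+\epsilon\xi_2$ in the construction lets us avoid these exceptional values.

\begin{lemma}\label{lem:poissonlower}
For all small $h$,
\begin{equation}\label{poissonlower}
\norm{\varepsilon_h(\varphi_*)}\gtrsim h^m,\qquad \norm{\bm\delta_h(\varphi_*)}\gtrsim h^{m-1}.
\end{equation}
If $k\le N$, then also $\norm{\varepsilon_h(\varphi_*)}\gtrsim1$.
\end{lemma}

\begin{proof}
We omit the argument $\varphi_*$. Suppose that $\norm{\varepsilon_h}=o(h^m)$ or $\norm{\bm\delta_h}=o(h^{m-1})$ along a subsequence. We may assume that $\eta/h\to\beta>0$ along it.

By \eqref{Txi}, scaling by $\eta_\xi^{-1}$ turns the local equations on $T_\xi$ into those on $H(\xi_3)T_0$ with parameter $\sigma\eta_\xi/h$. Choose $\xi^0=(\frac12,s,\frac12)\in D$ so that $\sigma\beta(1+\epsilon s)$ is not exceptional for $H(\frac12)T_0$.

The local equations determine $\bm Q$ and $\Pi\psi$ linearly from $(U,\lambda)$. For the chosen shape and parameter, Lemma~\ref{lem:tet} says that $(U,\lambda)\mapsto(U,\Pi\psi)$ is injective, and that $(U,\lambda)\mapsto(\bm Q,\Pi\psi)$ is injective modulo constants. Pulled back to $T_0$, both maps depend continuously on the shape and the parameter. Hence they have uniformly bounded left inverses for $\xi$ in a small ball $\mathcal O$ about $\xi^0$ and small $h$ in the subsequence. Scaling back, every solution of \eqref{local} on $K=T_\xi$, $\xi\in\Lambda\cap\mathcal O$, satisfies
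\begin{equation}\label{localbounds}
\begin{aligned}
h^{3/2}|(\lambda\circ\ell_\xi)^{(i)}(\xi_3)|&\lesssim h^{-i}\big(\norm U_K+h^2\norm\psi_K\big),&&0\le i\le k,\\
h^{3/2}|(\lambda\circ\ell_\xi)^{(i)}(\xi_3)|&\lesssim h^{1-i}\big(\norm{\bm Q}_K+h\norm\psi_K\big),&&1\le i\le k.
\end{aligned}
\end{equation}

Let $Z$ be the Taylor polynomial of $\varphi_*$ of degree $k$ at $\ell_\xi(\xi_3)$. The triple
\begin{equation}\label{triple}
\big(\nabla Z-G\ul\varphi_*^h,\ \varphi_*^h-Z,\ \widehat\varphi_*^h-Z\big)
\end{equation}
satisfies \eqref{local} on $T_\xi$ with source $\Delta(Z-\varphi_*)=O(h^{k-1})$. Apply \eqref{localbounds} and sum the squares over $\xi$. With $\mathcal E_i=\mathcal E_i(\widehat\varphi_*^h,\mathcal O)$, this gives
\[
\mathcal E_i\lesssim h^{-i}\big(\norm{\varepsilon_h}+h^{k+1}\big)\quad(0\le i\le m),\qquad
\mathcal E_i\lesssim h^{1-i}\big(\norm{\bm\delta_h}+h^k\big)\quad(1\le i\le m).
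\]
Recall that $m\le k$. If $\norm{\varepsilon_h}=o(h^m)$, the first estimate shows that all the $\mathcal E_i$ tend to zero. If $\norm{\bm\delta_h}=o(h^{m-1})$, the second shows this for $i\ge1$. In that case \eqref{poincare} gives $\norm{\varepsilon_h}\to0$, so $\mathcal E_0\to0$ as well. Both cases contradict Lemma~\ref{lem:obstruction}, and \eqref{poissonlower} follows.

If $k\le N$, then $m=1$ and $E_h\ge\norm{\bm\delta_h}\gtrsim1$. The last claim follows from \eqref{reverse}.
\end{proof}

\subsubsection{Step 7: Lower bounds for the optimality system.}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $y=z=\varphi_*$, Lemma~\ref{lem:control} gives
\[
y-y_h=B_h(I+\gamma^{-1}S_h)\varepsilon_h(\varphi_*),\qquad
z-z_h=B_h(I-S_h)\varepsilon_h(\varphi_*).
\]
By Lemma~\ref{lem:stab}, $0\le S_h\le\frac12I$ for small $h$. Therefore
\begin{equation}\label{equiv}
\norm{y-y_h}\simeq\norm{z-z_h}\simeq\norm{u-u_h}\simeq\norm{\varepsilon_h(\varphi_*)}.
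\end{equation}

Let $k>N$. The upper bounds follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:mesh}. The scalar lower bounds follow from \eqref{equiv} and \eqref{poissonlower}. By Lemma~\ref{lem:control}, each flux error differs from $-\bm\delta_h(\varphi_*)$ by $O(h^{k+1-N})$. So \eqref{poissonlower} gives the flux lower bounds too.

Let $k\le N$. By Lemma~\ref{lem:poissonlower}, the errors in \eqref{equiv} are bounded below. The sources in \eqref{scheme} are bounded in $L^2(\Omega)$, so Lemma~\ref{lem:stab} gives
\[
\norm{y-y_h}\lesssim\norm{\bm q-\bm q_h}+h,\qquad
\norm{z-z_h}\lesssim\norm{\bm p-\bm p_h}+h .
\]
Hence the flux errors are also bounded below.
\end{proof}

For $k>N$, Lemma~\ref{lem:smooth}, \eqref{strang}, and \eqref{poissonlower} also show that on these meshes, for small $h$,
\[
\min_{\mu\in\Mh}\norm{\varphi_*-\mu}_{\partial\Th}\simeq h^{k+1/2-N}.
\]
Thus the interpolant required in \cite{ZZS} does not exist there. Likewise, the trace approximation used in \cite{ZXZ} fails in general if the faces are not subdivided.

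\section{An Example with Cubic Meshes}\label{sec:cubes}

We now find the exact rates on the partition of $\Omega$ into $n^3$ cubes of side $\eta=1/n$. The only exterior point of an edge is at infinity. These meshes therefore have index one and satisfy (B).

\begin{theorem}\label{thm:cubes}
On uniform cubic meshes with the data \eqref{data}, conclusions {\rm(i)} and {\rm(ii)} of Theorem~\ref{thm:lower} hold with $N=1$, for all $k\ge1$ and $\gamma,\sigma>0$ and all sufficiently small $h$.
\end{theorem}

For $\mu\in\Mh$, the derivative $\partial_i^k\mu$ is constant on each face parallel to $\bm e_i$. These constants agree across the interior edges parallel to $\bm e_i$. On cubes that do not touch $\Gamma$, the number $\partial_i^k\mu$ is therefore well defined and depends only on the $i$th coordinate of the center. The next lemma takes the place of Lemma~\ref{lem:tet}.

\begin{lemma}\label{lem:cube}
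Let $K=[-1,1]^3$ and $\tau>0$. Suppose $(\bm Q,U,\lambda)$ has degree $k$ and satisfies \eqref{local} with $\psi=0$, where $\lambda$ is continuous on $\partial K$ and takes the same values on opposite faces. If $U=0$ or $\bm Q=0$, then $\sum_{i=1}^3\partial_i^k\lambda=0$.
\end{lemma}

\begin{proof}
Let $L_k$ be the Legendre polynomial with $L_k(1)=1$. Write $\partial_i^k\lambda=a_iL_k^{(k)}$, and let $b_i$ be the mean of $\lambda$ on either face $x_i=\pm1$. We must show that $\sum_ia_i=0$.

Suppose $U=0$. Since $\nabla\cdot\bm Q\in\Pol^{k-1}$, taking $w=L_k(x_i)$ in \eqref{local_b} gives
\[
4\big(1+(-1)^k\big)b_i+\frac{16}{2k+1}a_i=0.
\]
It thus suffices to show that $\sum_ib_i=0$. Define $\varrho\in\Pol^k(-1,1)$ by $\int_{-1}^1\varrho v=v(1)-v(-1)$ for all $v\in\Pol^k$. Then $\bm r=(\varrho(x_1),\varrho(x_2),\varrho(x_3))$ satisfies $(\bm Q,\bm r)_K=(\nabla\cdot\bm Q,1)_K$. Using this $\bm r$ and $w=1$ in \eqref{local}, we get
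\[
-4\Big(\int_{-1}^1\varrho^2\Big)\sum_ib_i=(\bm Q,\bm r)_K=8\tau\sum_ib_i .
\]
Hence $\sum_ib_i=0$.

Suppose $\bm Q=0$. Let $\overline U_i(x_i)$ be the mean of $U$ over the other two variables. Taking $\bm r=v(x_i)\bm e_i$ with $v\in\Pol^k$ shows that $\overline U_i-b_i$ is orthogonal to $\Pol^{k-1}$. So $\overline U_i=b_i+c_iL_k$ for some number $c_i$.

If $k$ is even, the choices $w=1$ and $w=L_k(x_i)$ give
\[
\sum_ic_i=0,\qquad 8c_i+\frac{16}{2k+1}(c_i-a_i)=0,
\]
and therefore $\sum_ia_i=0$.

If $k$ is odd, fix $j\ne i$ and let $\overline\lambda(x_i)$ be the mean of $\lambda|_{x_j=1}$ over the third variable. Taking $\bm r=v(x_i)x_j\bm e_j$ with $v\in\Pol^{k-1}$ shows that $\overline\lambda-\overline U_i$ is orthogonal to $\Pol^{k-1}$. Thus $\overline\lambda=b_i+a_iL_k$. The assumptions on $\lambda$ give $\overline\lambda(1)=\overline\lambda(-1)$, so $a_i=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubes}]
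Step 7 applies once we prove $\norm{\varepsilon_h(\varphi_*)}\gtrsim1$ for $k=1$, and \eqref{poissonlower} with $m=k$ for $k\ge2$. We again omit the argument $\varphi_*$.

Let $k=1$. Regard $\partial_1\widehat\varphi_*^h$ as a piecewise constant function on $D=(\frac14,\frac34)^3$. An inverse inequality and \eqref{Ggrad} give $\norm{\partial_1\varphi_*-\partial_1\widehat\varphi_*^h}_D\lesssim E_h$. The function $\partial_1\widehat\varphi_*^h$ depends only on $x_1$, and $\partial_1\varphi_*$ has positive distance in $L^2(D)$ from such functions. Hence $E_h\gtrsim1$, and \eqref{reverse} gives $\norm{\varepsilon_h}\gtrsim1$.

Let $k\ge2$. Steps 2 and 3 give
\begin{equation}\label{cubeupper}
\norm{\varepsilon_h}+hE_h\lesssim h^k .
\end{equation}
Suppose that $\norm{\varepsilon_h}=o(h^k)$ or $\norm{\bm\delta_h}=o(h^{k-1})$ along a subsequence. On each cube $K$, form the triple \eqref{triple} with the degree $k$ Taylor polynomial $Z_K$ at the center $x_K$. Pull it back to $[-1,1]^3$, multiply its first component by $\eta^{1-k}/2$, and multiply the other two by $\eta^{-k}$. The result $(\bm Q_K,U_K,\lambda_K)$ satisfies \eqref{local} with parameter $\sigma/(2\sqrt3)$ and a source of size $O(\eta)$. By \eqref{cubeupper},
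\begin{equation}\label{cellbound}
\sum_K\eta^3\,|(\bm Q_K,U_K,\lambda_K)|^2\lesssim1
\end{equation}
in any fixed norm on this finite dimensional space.

The function $\partial_1\partial_2\partial_3\sum_i\partial_i^k\varphi_*$ is not zero, because its coefficient of $\exp(\mathrm i\pi(x_1+x_2+x_3))$ is not zero. We can therefore choose $\chi\in C_c^\infty(\Omega)$ with
\[
c_\chi:=\int_\Omega(\partial_1\partial_2\partial_3\chi)\sum_i\partial_i^k\varphi_*\ne0 .
\]
Let $\chi_K$ be the value at $x_K$ of the mixed forward difference quotient of $\chi$, taken once in each coordinate with step $\eta$. For small $\eta$, these weights vanish near $\Gamma$ and sum to zero along every coordinate row. By \eqref{cellbound}, along a further subsequence,
\[
\sum_K\eta^3\chi_K(\bm Q_K,U_K,\lambda_K)\longrightarrow(\bm Q,U,\lambda).
\]
The limit satisfies \eqref{local} with zero source, $\lambda$ is continuous, and either $U=0$ or $\bm Q=0$.

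For neighboring cubes $K$ and $K'$, we have $\chi_K-\chi_{K'}=O(\eta)$, and $Z_K-Z_{K'}=O(\eta^{k+1})$ on their common face. Since $\widehat\varphi_*^h$ is single valued, shifting the index in the sum and using \eqref{cellbound} shows that $\lambda$ takes the same values on opposite faces.

Finally, $\partial_i^k\lambda_K=2^{-k}(\partial_i^k\widehat\varphi_*^h-\partial_i^k\varphi_*(x_K))$. The first term depends on only one coordinate of $x_K$, so it drops out of the weighted sum. Hence $\sum_i\partial_i^k\lambda=-2^{-k}c_\chi\ne0$, which contradicts Lemma~\ref{lem:cube}.
\end{proof}

\section{Conclusions}

For smooth solutions on the unit cube with zero boundary data, the worst-case flux order of the EDG method on regular meshes of index $N\ge1$ is $k-N$ when $k>N$. Under (A) or (B), the worst-case order of the state, dual state, and control is $k+1-N$. Convergence can fail when $k\le N$. The orders proved in \cite{ZZS} therefore do not extend to general convex polyhedra, or even to cubes, while the traces are continuous polynomials of total degree $k$ on undivided faces.

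The index describes the worst case, and a particular family of meshes may lose fewer orders. We have not determined the worst-case scalar order when $N<k<\max\{2N,N+3\}$ and (B) is not assumed; our results place it between $k-N$ and $k+1-N$. It also remains open whether convex hexahedral meshes with four faces at each interior edge can lose all four orders allowed by Theorem~\ref{thm:upper}.

\end{document}
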